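\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\ext}[1]{[\![#1]\!]}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{The Sources of Eventual Self-refutation beyond Single-agent S5}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Sources of Eventual Self-refutation}
\institute{}
\maketitle

\begin{abstract}
In single-agent S5, the formulas that eventually become false under their own repeated announcement are the fixed points of the Moore function $f(\varphi)=\varphi\land\lnot\Box\varphi$. In this paper, we ask how far such a characterization can be extended. We call a formula a \emph{source} if all its substitution instances are eventually self-refuting. We first consider one agent and basic modal formulas for which $\varphi\to\Diamond\varphi$ is valid, which is no restriction on reflexive frames. In KD and KT, no such source is satisfiable. In KD4, S4, S4.2, and S4.3, these sources are exactly the fixed points of $g(\varphi)=\varphi\land\Diamond\Box(\Diamond\varphi\land\Diamond\lnot\varphi)$. Our main result concerns S5 with at least two agents. There, every formula of public announcement logic that has a satisfiable instance also has an instance that can be truthfully announced forever. The same holds for epistemic logic with common knowledge. Finally, we show that this is sharp: when announcements and common knowledge are both available, one schema generates exactly the self-refuting formulas, up to equivalence.
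\end{abstract}

\section{Introduction}
A sentence of the form ``$\varphi$, but you do not know it'' is unknowable whatever $\varphi$ may be. For a single S5 agent, its form also settles what happens when it is announced repeatedly: sooner or later it becomes false. Conversely, every formula with this behavior is equivalent to one of that form. This is part of the main theorem of Yamada~\cite[Theorem 3]{sources}, which builds on Holliday \& Icard~\cite[Proposition 5.7]{hi} and identifies the eventually self-refuting formulas with the fixed points of the \emph{Moore function} $f(\varphi)=\varphi\land\lnot\Box\varphi$. Yamada asks what happens in KD4, S4, and KD45. For multi-agent S5, he proposes that eventual self-refutation should be equivalent to the unsatisfiability of $C_G\varphi$, where $C_G$ is common knowledge.

In this paper, we ask whether \emph{any} static condition of this kind can guarantee eventual self-refutation outside single-agent S5. Such conditions are inherited by substitution instances. So the best one could hope for is to capture the formulas all of whose instances are eventually self-refuting. We call these formulas \emph{sources}, and we determine them.

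There are two closely related lines of work. First, Yamada~\cite[Lemma 7]{eventual} has since found an always informative formula that is not eventually self-refuting, in multi-agent K45 with arrow-deleting announcements. He has also shown that an always informative formula can take any nonzero ordinal number of steps to stabilize, and that the link with $C_G\varphi$ returns if iteration is transfinite~\cite[Theorems 24(4) and 28]{operators}. These counterexamples are particular formulas, and they leave open whether a stronger static condition would work for finite iteration. Second, Holliday, Hoshi \& Icard~\cite{upal,hhi} observed that instances of the Moore sentence need not become false after \emph{one} announcement. They proved that, in multi-agent S5 among other classes, one can decide whether all instances of a given announcement formula are valid~\cite{hhi}. Their procedure tests one formula at a time and does not cover unbounded iteration. We borrow from them the idea that a substituted formula can use auxiliary states to detect which announcements have taken place. We also use the familiar device of a well-founded tree that loses one level in each round, as in~\cite{eventual}.

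Our results are summarized below. The first three rows concern basic modal formulas for which $\varphi\to\Diamond\varphi$ is valid, a condition that is automatic on reflexive frames. The S5 case of the first row is due to~\cite{hi,sources}.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Class of frames & Sources\\
\hline
KD45, S5 (one agent) & fixed points of $\varphi\land\lnot\Box\varphi$\\
KD4, S4, S4.2, S4.3 (one agent) & fixed points of $\varphi\land\Diamond\Box(\Diamond\varphi\land\Diamond\lnot\varphi)$\\
KD, KT (one agent) & formulas with no satisfiable instance\\
S5 (at least two agents) & formulas with no satisfiable instance\\
\hline
\end{tabular}
\end{center}
Thus, with positive introspection alone, the Moore function has an optimal replacement (Theorem~\ref{thm:trans}). With no introspection, or with a second agent, it has none (Theorems~\ref{thm:KD} and~\ref{thm:C}).

Our main result (Theorem~\ref{thm:main}) shows that the last row holds even for formulas that contain announcement operators, although such formulas can explicitly describe the effect of announcing their own components. In fact, unless its instances are all valid or all unsatisfiable, such a formula has a single instance that stays true for any prescribed number of rounds, finite or infinite, in a suitable model.

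Finally, we show that the last row fails when announcements and common knowledge are allowed together, although it holds for each of them separately.

\section{Sources in the single agent case}
We begin with definitions that apply to any number of agents. Let $\mathbf{Prop}$ be a countably infinite set of letters and $G$ a finite nonempty set of agents.
\begin{definition}
The language $\La_{!C}$ is given by
\[
\varphi:=p\mid\top\mid\lnot\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\mid\langle\varphi\rangle\varphi\mid C_G\varphi\qquad(p\in\mathbf{Prop},\ i\in G).
\]
The fragment $\La_!$ omits $C_G$, the fragment $\La_C$ omits $\langle\cdot\rangle$, and the basic language $\La$ omits both.
\end{definition}
We identify a Kripke model with its set of states when convenient. We write $R_i(x)$ for the set of $i$-successors of $x$, $\ext{\varphi}_M$ for the truth set of $\varphi$, and $M\res X$ for the submodel on $X$. Put $M_{|\varphi}=M\res\ext{\varphi}_M$, and let $M_{|^n\varphi}$ be the result of $n$ such relativizations. Then $M,w\models\langle\varphi\rangle\psi$ iff $M,w\models\varphi$ and $M_{|\varphi},w\models\psi$. We write $[\varphi]$ for the dual. The formula $C_G\varphi$ says that $\varphi$ holds at the end of every nonempty path from the current state.

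\begin{definition}
The \emph{lifetime} of $\varphi$ at $M,w$ is the least $n$ such that $M_{|^n\varphi},w\not\models\varphi$, and is $\omega$ if there is no such $n$. The lifetimes of $\varphi$ in a class of frames $\K$ are its lifetimes at pointed models based on frames in $\K$. In $\K$,
\begin{itemize}
\item $\varphi$ is \emph{eventually self-refuting} iff $\omega$ is not a lifetime of $\varphi$;
\item $\varphi$ is \emph{self-refuting} iff every lifetime of $\varphi$ is $0$ or $1$;
\item $\varphi$ is \emph{successful} iff $1$ is not a lifetime of $\varphi$.
\end{itemize}
\end{definition}
The first notion is that of~\cite{hi,sources}. We use the other two only in S5, where they also agree with the definitions given there.

\begin{definition}
A \emph{substitution} is a map $\sigma\colon\mathbf{Prop}\to\La$, and $\sigma\varphi$ is the resulting \emph{instance} of $\varphi$. A formula is a \emph{source} in $\K$ iff all its instances are eventually self-refuting in $\K$.
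\end{definition}

\begin{remark}\label{rem:static}
By a \emph{static condition} on $\varphi\in\La_C$ we mean a requirement ``$\chi(\varphi)$ is valid in $\K$,'' where $\chi(p)\in\La_C$ has $p$ as its only letter. Examples are unknowability ($\chi=\lnot(p\land\Box_i p)$), unbelievability ($\chi=\lnot\Box_i p$), being a fixed point of $f$, and the unsatisfiability of $C_G\varphi$. Validity in $\La_C$ is closed under substitution, and $\sigma(\chi(\varphi))=\chi(\sigma\varphi)$. Hence, if a static condition is sufficient for eventual self-refutation, every formula that meets it is a source.
\end{remark}

We use the following standard facts~\cite{cz,vdhk,fagin}. Truth in $\La_{!C}$ is invariant under bisimulations, and in particular under passing to a generated submodel, that is, a submodel closed under successors. Every $\La_!$-formula is equivalent on all models to an $\La$-formula. All classes of frames named in this paper are first-order definable and have the finite model property for $\La$. Multi-agent S5 also has it for $\La_C$.

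Our constructions all follow one plan. We take a finite model $N$ of $\varphi$ and build a large model that, after each announcement, can be relabeled so as to look like $N$ again. A substitution does the relabeling.

\begin{definition}
A \emph{morphism} $\pi\colon M\to N$ is a map with $\pi[R_i(x)]=R_i(\pi(x))$ for all $x$ and $i$. It need not respect valuations. A substitution $\lambda$ \emph{reads $\pi$ over} $S\subseteq N$ iff for every letter $p$,
\[
\ext{\lambda p}_{M\res\pi^{-1}(S)}=\pi^{-1}(S\cap\ext{p}_N).
\]
When $S=N$, we simply say that $\lambda$ \emph{reads} $\pi$.
\end{definition}
For finite $N$, we specify $\lambda$ by giving a formula $\lambda_v$ for each $v\in N$ and putting $\lambda p=\bigvee\{\lambda_v\colon N,v\models p\}$. This substitution reads $\pi$ over $S$ whenever, in $M\res\pi^{-1}(S)$, each $\lambda_v$ holds exactly at the states sent to $v$.

\begin{lemma}\label{lem:basic}
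\begin{enumerate}
\item If $\lambda$ reads $\pi\colon M\to N$ over $S$, then for every $\chi\in\La_C$,
\[
\ext{\lambda\chi}_{M\res\pi^{-1}(S)}=\pi^{-1}(\ext{\chi}_{N\res S}).
\]
\item Let $\kappa\leq\omega$. If $M_{n+1}$ is a generated submodel of $(M_n)_{|\psi}$ for all $n<\kappa$, then $M_n$ is a generated submodel of $(M_0)_{|^n\psi}$ for all finite $n\leq\kappa$.
\item Let $\K$ be first-order definable and $\psi\in\La_!$. If, for every finite $n$, $\psi$ has a lifetime of at least $n$ in $\K$, then it has lifetime $\omega$ in $\K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The restriction of $\pi$ to $\pi^{-1}(S)$ is a morphism into $N\res S$. Its graph becomes a bisimulation once each $p$ is interpreted by the truth set of $\lambda p$. (2) Use induction on $n$ and invariance under generated submodels. (3) The formula $\langle\psi\rangle^n\top$ says that the lifetime is at least $n$, and it has a first-order translation. Apply compactness, as in~\cite[Lemma 4(3)]{eventual}.
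\end{proof}

For the rest of this section there is one agent. We assume that $\varphi\to\Diamond\varphi$ is valid, which says that announcing $\varphi$ preserves seriality. The precondition $\Diamond\varphi$ in~\cite{hi,sources} has the same purpose. The assumption excludes formulas such as $p\land\Box\lnot p\land\Diamond\top$, whose instances refute themselves merely by deleting every arrow.

\subsection{Sources in KD and KT}
Here KD is the class of serial frames and KT the class of reflexive frames.
\begin{theorem}[Sources in KD and KT]\label{thm:KD}
Let $\K$ be KD or KT, and let $\varphi\in\La$ be such that $\varphi\to\Diamond\varphi$ is valid in $\K$. Then $\varphi$ is a source in $\K$ iff it is unsatisfiable in $\K$.
\end{theorem}
\begin{proof}
$(\Leftarrow)$ All instances of $\varphi$ are unsatisfiable.

$(\Rightarrow)$ Suppose that $N$ is a finite $\K$-model in which $D=\ext{\varphi}_N$ is nonempty. Every state of $D$ has a successor in $D$. If some state of $D$ has no path to $N\setminus D$, then $\varphi$ itself has lifetime $\omega$ there. So assume that every state of $D$ has such a path. A shortest one has at most $|D|$ steps and stays in $D$ until its last step.

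Let $M$ have the states $(t,u,v,e)$ with $t\leq\omega$, $u\in D$, $v\in N$, and $e\in\{0,1\}$. We call $t$ the level. The successors of $(t,u,v,e)$ are
\begin{enumerate}
\item[(i)] the states $(t,u',v',0)$ with $uRu'$ and $vRv'$;
\item[(ii)] the states $(s,u',v',1)$ with $s<t$, $uRu'$, $uRv'$, and $v'\notin D$;
\item[(iii)] the state itself, if $\K$ is KT.
\end{enumerate}
This is a $\K$-frame. Let letters $a_u$ and $c_v$ record the coordinates $u$ and $v$, with $a_v:=\bot$ for $v\notin D$, and let $b$ hold iff $e=1$. Let $M_n$ be the submodel of states of level at least $n$. Define $\pi_n\colon M_n\to N$ by sending $(t,u,v,e)$ to $v$ if $t=n$ and to $u$ if $t>n$.

Each $\pi_n$ is a morphism. If $t=n$, the successors of type (i) are sent onto $R(v)$, and there are none of type (ii) in $M_n$. If $t>n$, those of type (i) are sent onto $R(u)\cap D$, those of type (ii) with $s>n$ into $R(u)\cap D$, and those with $s=n$ onto $R(u)\setminus D$. Loops of type (iii) occur only when $N$ is reflexive.

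Put $\delta=\Diamond(\lnot b\land\bigvee_{m=1}^{|D|}\Diamond^m b)$. In $M_n$, this formula is false at level $n$, since a $\lnot b$-state of that level reaches only $\lnot b$-states. It is true at every higher level: take one step of type (i), and then follow a shortest path out of $D$, using steps of type (i) and a last step of type (ii) to level $n$. Hence the formulas $\lambda_v=(\delta\land a_v)\lor(\lnot\delta\land c_v)$ give a substitution that reads every $\pi_n$.

By Lemma~\ref{lem:basic}(1), $\ext{\lambda\varphi}_{M_n}=\pi_n^{-1}(D)$. This set includes $M_{n+1}$, and every arrow from $M_{n+1}$ to level $n$ ends outside it. So $M_{n+1}$ is a generated submodel of $(M_n)_{|\lambda\varphi}$. By Lemma~\ref{lem:basic}(2), $\lambda\varphi$ has lifetime $\omega$ at every state of level $\omega$.
\end{proof}

\subsection{Sources in KD4 and its extensions}
Recall that KD4 frames are serial and transitive, and S4 frames are reflexive and transitive. An S4 frame is S4.2 if any two successors of a state have a common successor, and S4.3 if they are always comparable. In all four classes, the Moore sentence fails to be a source.

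\begin{example}\label{ex:chain}
Let $\chi=\Diamond p\land\Diamond\lnot p$. Then $f(\chi)$ says that the agent is ignorant whether $p$ and does not know this, the situation called Rumsfeld ignorance in~\cite{fine}. Take the states $0,1,2,\ldots,\omega$, let $xRy$ iff $y\leq x$, and let $p$ hold at the even natural numbers. This is an S4.3 model. Each announcement of $f(\chi)$ deletes just the least remaining state, so $f(\chi)$ has lifetime $\omega$ at $\omega$.
\end{example}

\begin{definition}
Let $g(\varphi):=\varphi\land\Diamond\Box(\Diamond\varphi\land\Diamond\lnot\varphi)$.
\end{definition}
In S4.2, $\Diamond\Box$ is a standard rendering of belief~\cite{stalnaker}. So $g(p)$ reads ``$p$, and I believe that I do not know whether $p$.'' Its second conjunct also says that the McKinsey formula $\Box\Diamond p\to\Diamond\Box p$ fails at some successor.

The next two lemmas give the two directions of our characterization. In both, $\K$ is one of KD4, S4, S4.2, S4.3, KD45, and S5.

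\begin{lemma}\label{lem:upper}
If $\psi\in\La$ has $k$ letters and $\psi\leftrightarrow g(\psi)$ is valid in $\K$, then every lifetime of $\psi$ in $\K$ is less than $2^k$.
\end{lemma}
\begin{proof}
Let $M$ be a $\K$-model such that $M'=M_{|\psi}$ is nonempty. Then $M'$ is a $\K$-model. Universal frame conditions pass to submodels, and seriality is preserved because $g(\psi)$ implies $\Diamond\psi$ in KD4. For S4.2, let $y,z$ be successors of $x$ in $M'$. In $M$, the state $x$ sees some $x'\models\Box\Diamond\psi$. The states $y,z,x'$ have a common successor, which in turn sees a $\psi$-state.

Call the valuation of the $k$ letters at a state its \emph{color}, and let $P_M(x)$ be the nonempty set of colors of the successors of $x$. By transitivity, $xRy$ implies $P_M(y)\subseteq P_M(x)$. Call $x$ \emph{settled} if equality holds for all its successors $y$. Every state has a settled successor, namely any successor $y$ with $P_M(y)$ minimal. If $z$ is settled, having the same color is a bisimulation on $R(z)$ for these letters. So on $R(z)$, the truth of $\psi$ depends only on color. Let $\mu(M)$ be the largest size of $P_M(x)$ for settled $x$. Then $1\leq\mu(M)\leq 2^k$.

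It suffices to show that $\mu(M')<\mu(M)$. Let $x$ be settled in $M'$. Since $M,x\models g(\psi)$, it sees in $M$ a state $y\models\Box(\Diamond\psi\land\Diamond\lnot\psi)$. Let $z$ be a settled successor of $y$ in $M$. Then $z$ has successors $z_1\models\psi$ and $z_0\models\lnot\psi$. No state of $R(z)$ with the color of $z_0$ belongs to $M'$. As $z_1$ is a successor of $x$ in $M'$, we get $P_{M'}(x)=P_{M'}(z_1)\subsetneq P_M(z)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\varphi\in\La$. If $\varphi\to\Diamond\varphi$ is valid in $\K$ but $\varphi\to g(\varphi)$ is not, then there is a substitution $\lambda$, with values of modal depth at most one, such that $\lambda\varphi$ has lifetime $\omega$ in $\K$.
\end{lemma}
\begin{proof}
Take a finite $\K$-model generated by a state satisfying $\varphi\land\lnot g(\varphi)$. A \emph{final cluster} is a nonempty set $Y$ with $R(y)=Y$ for all $y\in Y$. Every state sees a final cluster, and the root sees all of them. Since the root falsifies $\Diamond\Box(\Diamond\varphi\land\Diamond\lnot\varphi)$, the truth value of $\varphi$ is constant on each final cluster. If $\varphi$ is true on one of them, it has lifetime $\omega$ there, and the identity substitution works. So assume that $\varphi$ is false on all of them.

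By finiteness, there is a $\varphi$-state $r$ such that every $\varphi$-state seen by $r$ sees $r$. Since $r\models\Diamond\varphi$, transitivity gives $rRr$. Let $N$ be the submodel on $R(r)$ and $D=\ext{\varphi}_N$. Then $r\in D$, the relation $R$ is universal on $D$, and $D$ meets no final cluster. In KD45 and S5 this is impossible, because $R(r)$ is itself a final cluster. So $\K$ is one of the other four classes.

For $t<\omega$, let $A_t$ consist of the triples $(s,u,c)$ such that
\begin{itemize}
\item $s=(Y_0,\ldots,Y_m)$ is a sequence of final clusters of $N$, where $0\leq m\leq t$;
\item $u\in N$ and $c\in Y_m$, and moreover $u\in D$ if $m=t$.
\end{itemize}
We call $m$ the \emph{height}. Let $(s,u,c)$ see $(s',u',c')$ iff either $s=s'$ and $uRu'$, or $s^\frown Y$ is an initial segment of $s'$ for some final cluster $Y\subseteq R(u)$. This relation is transitive, since $uRu'$ implies $R(u')\subseteq R(u)$. It is serial, and it is reflexive if $N$ is. In S4.2 and S4.3, $N$ has only one final cluster. Each state of $A_t$ then sees all states of greater height and all states of height $t$. In S4.3, states of equal height are also comparable. Thus $A_t$ is a $\K$-frame.

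For $t\geq 1$, define $\pi_t\colon A_t\to N$ by
\[
\pi_t(s,u,c)=\begin{cases}
c&\text{if the height is }t,\\
u&\text{if the height is }t-1,\\
r&\text{if the height is at most }t-2.
\end{cases}
\]
This is a morphism. At height $t$, the successors are sent onto $Y_t=R(c)$. At height $t-1$, the successors of the same height are sent onto $R(u)$, and the others into final clusters included in $R(u)$. A state of smaller height sees all triples $(s',u',c')$ for some $s'$ of height $t-1$, so its successors are sent onto $N=R(r)$. Since $D$ contains $r$ and meets no final cluster, we also have $\pi_t^{-1}(D)=A_{t-1}$.

Let letters $a_v$ and $c_v$ say that the second and the third coordinate, respectively, equal $v$. Let $q_0,q_1,q_2$ record the height modulo $3$, and let $\nu_j$ say that exactly $j$ of $\Diamond q_0,\Diamond q_1,\Diamond q_2$ are true. A state of height $m$ has successors of exactly the heights $m,\ldots,t$. So $\nu_1,\nu_2,\nu_3$ define the three cases in the definition of $\pi_t$. Put
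\[
\lambda_v=(\nu_1\land c_v)\lor(\nu_2\land a_v),
\]
with the additional disjunct $\nu_3$ when $v=r$. Then $\lambda$ reads every $\pi_t$, and Lemma~\ref{lem:basic}(1) gives $(A_t)_{|\lambda\varphi}=A_{t-1}$ for all $t\geq1$. Hence, in $A_t$, the lifetime of $\lambda\varphi$ at the states of $A_0$ is at least $t$. Lemma~\ref{lem:basic}(3) completes the proof.
\end{proof}

\begin{theorem}[Sources under positive introspection]\label{thm:trans}
Let $\K$ be KD4, S4, S4.2, S4.3, KD45, or S5, and let $\varphi\in\La$ be such that $\varphi\to\Diamond\varphi$ is valid in $\K$. Then the following are equivalent in $\K$:
\begin{enumerate}
\item $\varphi$ is a source.
\item $\sigma\varphi$ is eventually self-refuting whenever the values of $\sigma$ have modal depth at most one.
\item $\varphi\leftrightarrow g(\varphi)$ is valid.
\item $\varphi$ is equivalent to an instance of $g(p)$.
\end{enumerate}
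\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ and $(3)\Rightarrow(4)$ are immediate, and $(2)\Rightarrow(3)$ is Lemma~\ref{lem:lower}. Condition (3) passes to instances, so Lemma~\ref{lem:upper} gives $(3)\Rightarrow(1)$.

For $(4)\Rightarrow(3)$, we show that $g(\psi)\to g(g(\psi))$ is valid in KD4. Let $x\models g(\psi)$, and let $y$ be a successor of $x$ satisfying $\Box(\Diamond\psi\land\Diamond\lnot\psi)$. By transitivity and seriality, every state of $R(y)$ satisfies $\Diamond\Box(\Diamond\psi\land\Diamond\lnot\psi)$. So $\psi$ and $g(\psi)$ agree on $R(y)$, and $y\models\Box(\Diamond g(\psi)\land\Diamond\lnot g(\psi))$.
\end{proof}

By Remark~\ref{rem:static}, being a fixed point of $g$ is therefore the weakest static condition that guarantees eventual self-refutation for these formulas.

\begin{remark}
Example~\ref{ex:chain} shows that unknowability does not imply eventual self-refutation in KD4 or S4, a direction left open in~\cite{sources}. In KD45 and S5, on the other hand, $g(\varphi)$ reduces to $\varphi\land\Diamond\varphi\land\Diamond\lnot\varphi$. Under our assumption on $\varphi$, this is $f(\varphi)$. So the Moore function is the form that $g$ takes when negative introspection is added.
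\end{remark}

\section{Sources in the multi-agent case}
In this section $|G|\geq2$, all models are S5 models, and we write $\sim_i$ for $R_i$.
\begin{definition}
Two states are \emph{adjacent} iff they are related by some $\sim_i$. A nonempty set is \emph{connected} iff any two of its states are joined by a path of adjacent states inside the set. A \emph{component} of a set is a maximal connected subset. The \emph{product} of two frames has the relations $(x,y)\sim_i(x',y')$ iff $x\sim_ix'$ and $y\sim_iy'$.
\end{definition}
Each component of $\ext{\psi}_M$ is a generated submodel of $M_{|\psi}$. The projections of a product are morphisms. A product of connected sets is connected, because reflexivity lets us move one coordinate at a time. Finally, morphisms preserve adjacency, so for every morphism $\pi$ we have:
\begin{quote}
$(\ast)$ If $D$ is a component of $S$, then every component of $\pi^{-1}(D)$ is a component of $\pi^{-1}(S)$.
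\end{quote}

The next lemma adapts the construction of Theorem~\ref{thm:KD} to equivalence relations. Its last clause says that the relabeling also works in many submodels. We will need this to evaluate announcement operators.

\begin{lemma}\label{lem:key}
Let $N$ be a finite connected model and $D\subsetneq N$ a connected set. There is a substitution $\lambda$, using finitely many letters in all, with the following property. For every $\kappa\leq\omega$, there are connected models $M_n$ with a common state $w$ and morphisms $\pi_n\colon M_n\to N$, indexed by the finite $n\leq\kappa$, such that:
\begin{enumerate}
\item For $n<\kappa$, $M_{n+1}$ is the submodel of $M_n$ on a component of $\pi_n^{-1}(D)$.
\item If $\kappa$ is finite, then all $M_n$ are finite, and $w$ lies outside $\pi_\kappa^{-1}(D)$ but is adjacent to a state in it.
\item $\lambda$ reads each $\pi_n$ over every $S\subseteq N$ of which $D$ is not a component. In particular, $\lambda$ reads $\pi_n$.
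\end{enumerate}
\end{lemma}
\begin{proof}
An \emph{exit} is a triple $(i,u,z)$ with $u\in D$, $z\in N\setminus D$, and $u\sim_iz$. Since $N$ is connected, there is an exit $(i_0,u_0,z_0)$. A \emph{block} is a copy of the connected frame $D\times N$.

We define frames $F_t$ by recursion on $t\leq\omega$. Start with one block, the \emph{root block}, and give its states \emph{level} $t$. For each state $x=(u,v)$ of this block, each exit $(i,u,z)$, and each $s<t$, do the following.
\begin{itemize}
\item Add a fresh copy of $F_s$, and let $y$ be the state $(u,z)$ of its root block.
\item Add one more state, called a \emph{bridge}. Put it in the $i$-class of $x$ and, for every $j\neq i$, in the $j$-class of $y$.
\end{itemize}
We call $i$ the \emph{agent} of the bridge, $x$ its \emph{foot}, and $y$ its \emph{head}. The bridge receives the level $s$ and the coordinates $(u,z)$ of its head. Thus every state has a level and coordinates in $D\times N$. Every $i$-class consists of one $i$-class of one block, the bridges with agent $i$ whose foot is in it, and the bridges with another agent whose head is in it.

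Let letters $a_u$ and $c_v$ record the two coordinates, with $a_v:=\bot$ for $v\notin D$. Let $b_i$ hold exactly at the bridges with agent $i$. Let $M_n$ be the submodel of $F_\kappa$ on the states of level at least $n$, and let $w$ be the state $(u_0,z_0)$ of the root block. Levels decrease away from the root block, so $M_n$ is connected. As before, $\pi_n$ sends a state with coordinates $(u,v)$ to $v$ if its level is $n$, and to $u$ if its level is greater.

\smallskip\noindent\emph{$\pi_n$ is a morphism.}
We must show that it sends each $i$-class of $M_n$ onto an $i$-class of $N$. The block part of such a class has the form $(A\cap D)\times B$, where $A$ and $B$ are $i$-classes of $N$, and it has some level $t\geq n$. A bridge has the same image as its head, so only the bridges with agent $i$ can add to the image. If $t=n$, none of them is in $M_n$, and the image is $B$. If $t>n$, the block part is sent onto $A\cap D$. Among the bridges with agent $i$, those of level greater than $n$ are sent into $A\cap D$, and those of level $n$ onto $A\setminus D$. So the image is $A$.

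\smallskip\noindent\emph{Proof of (1) and (2).}
The set $M_{n+1}$ is connected and included in $\pi_n^{-1}(D)$. A state of level $n$ adjacent to it must be a bridge, and $\pi_n$ sends bridges of level $n$ outside $D$. This proves (1). If $\kappa$ is finite, so is $F_\kappa$. Also $\pi_\kappa(w)=z_0\notin D$, while $w\sim_{i_0}(u_0,u_0)$ in the root block. This proves (2).

\smallskip\noindent\emph{Proof of (3).}
Let $m=|D\times N|$, $b=\bigvee_ib_i$, and $\nabla\chi=\bigvee_i\Diamond_i(\lnot b\land\chi)$. At a block state of any submodel, $\nabla^m\chi$ says that a $\chi$-state can be reached inside the remaining part of that block. Put
\begin{align*}
\delta_0&=\bigwedge_{u\in D}\nabla^m a_u\ \land\ \lnot\nabla^m\bigvee_{i}\Diamond_ib_i,\\
\delta&=(\lnot b\land\delta_0)\lor\bigvee_{i\neq j}\bigl(b_i\land\Diamond_j(\lnot b\land\delta_0)\bigr).
\end{align*}
Suppose that $D$ is not a component of $S$, and let $M'=M_n\res\pi_n^{-1}(S)$. We claim that in $M'$, the formula $\delta$ holds exactly at the states of level $n$.

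Let $x=(u,v)$ be a block state of $M'$ of level $n$. Then $v\in S$, so the connected set $D\times\{v\}$ in its block belongs to $M'$. This gives the first conjunct of $\delta_0$. No bridge with its foot in this block belongs to $M_n$, which gives the second.

Now let $x$ be a block state of $M'$ of greater level. The remaining part of its block is $(S\cap D)\times N$. If the first conjunct of $\delta_0$ holds at $x$, then $D\subseteq S$, and the whole block remains. Since $D$ is connected but is not a component of $S$, there is an exit $(i,u,z)$ with $z\in S$. The bridges of level $n$ attached to this block for this exit are sent to $z$, so they belong to $M'$. Their feet satisfy $\Diamond_ib_i$, and the second conjunct fails at $x$.

Finally, a bridge in $M'$ has the same level and the same image as its head, so its head is in $M'$. If the bridge has agent $i$ and $j\neq i$, all block states in its $j$-class lie in the block of its head. Hence the bridge satisfies $\delta$ iff its level is $n$.

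This proves the claim. The formulas $\lambda_v=(\delta\land c_v)\lor(\lnot\delta\land a_v)$ do not depend on $\kappa$, $n$, or $S$, and they give the required substitution.
\end{proof}

\begin{theorem}[Sources with common knowledge]\label{thm:C}
In S5 with at least two agents, every satisfiable $\varphi\in\La_C$ has an instance with lifetime $\omega$. Consequently, no static condition that is met by a satisfiable formula is sufficient for eventual self-refutation.
\end{theorem}
\begin{proof}
Take a finite connected model $N$ in which $\varphi$ is true somewhere. If it is true everywhere, $\varphi$ itself has lifetime $\omega$. Otherwise, apply Lemma~\ref{lem:key} to a component $D$ of $\ext{\varphi}_N$, with $\kappa=\omega$. By Lemma~\ref{lem:basic}(1), $\ext{\lambda\varphi}_{M_n}=\pi_n^{-1}(\ext{\varphi}_N)$. By $(\ast)$, $M_{n+1}$ is a component of this set. So $\lambda\varphi$ has lifetime $\omega$ at $M_0,w$, by Lemma~\ref{lem:basic}(2). The second statement follows from Remark~\ref{rem:static}.
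\end{proof}

Announcement operators raise a further difficulty. Evaluating $\varphi\in\La_!$ involves evaluating its letters in various submodels. If one of these has $D$ as a component, it looks just like the next round, and $\lambda$ relabels it prematurely. The formula $\varphi$ could then notice that it is about to survive, and prevent this by being false.

We prepare three lemmas to deal with this. Fix $\varphi\in\La_!$. Only the values of a substitution on the letters of $\varphi$ matter, so fresh letters are always available. The first lemma lists the submodels that $\varphi$ inspects. It uses only reduction laws that survive substitution, as in~\cite{upal,hhi}.

\begin{lemma}\label{lem:normal}
There are $\theta_0=\top,\theta_1,\ldots,\theta_k\in\La_!$, in the letters of $\varphi$, such that:
\begin{enumerate}
\item Each $\theta_j$ is built by $\lnot$, $\land$, and the $\Box_i$ from $\top$ and formulas $\langle\theta_h\rangle p$ with $h<j$.
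\item $\sigma\varphi\leftrightarrow\sigma\theta_k$ is valid for every substitution $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a formula \emph{normal} if it is generated by $\theta:=\top\mid\lnot\theta\mid\theta\land\theta\mid\Box_i\theta\mid\langle\theta\rangle p$. Write $\approx$ for equivalence under every substitution, which is a congruence. We have
\begin{align*}
\langle\theta\rangle\top&\approx\theta,&
\langle\theta\rangle(\chi\land\chi')&\approx\langle\theta\rangle\chi\land\langle\theta\rangle\chi',\\
\langle\theta\rangle\lnot\chi&\approx\theta\land\lnot\langle\theta\rangle\chi,&
\langle\theta\rangle\Box_i\chi&\approx\theta\land\Box_i(\theta\to\langle\theta\rangle\chi),\\
p&\approx\langle\top\rangle p,&
\langle\theta\rangle\langle\chi\rangle p&\approx\langle\langle\theta\rangle\chi\rangle p.
\end{align*}
For normal $\theta$ and $\chi$, induction on $\chi$ shows that $\langle\theta\rangle\chi$ is $\approx$-equivalent to a normal formula. Induction on $\varphi$ then gives a normal $\theta\approx\varphi$. List $\top$, then the formulas announced inside $\theta$ in order of length, and then $\theta$.
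\end{proof}

\begin{lemma}\label{lem:stages}
Let $\pi\colon M\to N$ be a morphism, $\sigma,\tau$ substitutions, $S_h=\ext{\tau\theta_h}_N$, and $j\leq k$. Suppose that for all $h<j$ and all letters $p$ of $\varphi$,
\begin{equation}\label{eq:sim}
\ext{\sigma p}_{M\res\pi^{-1}(S_h)}=\pi^{-1}(\ext{\tau p}_{N\res S_h}).\tag{$\dagger$}
\end{equation}
Then $\ext{\sigma\theta_h}_M=\pi^{-1}(S_h)$ for all $h\leq j$.
\end{lemma}
\begin{proof}
We use induction on $h$. For $h'<h$, the inductive hypothesis and \eqref{eq:sim} give $\ext{\langle\sigma\theta_{h'}\rangle\sigma p}_M=\pi^{-1}(\ext{\langle\tau\theta_{h'}\rangle\tau p}_N)$. Taking preimages under a morphism commutes with the Boolean and modal operations, so the result follows from Lemma~\ref{lem:normal}(1).
\end{proof}

The third lemma places the behavior of two instances at opposite ends of one model.

\begin{lemma}\label{lem:mix}
Let $\sigma_0,\sigma_1$ be substitutions, $q$ a fresh letter, and
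\[
\sigma p=(q\land\sigma_0p)\lor(\lnot q\land\sigma_1p).
\]
There are a finite connected model $L$ and states $l_0,l_1\in L$ such that for every model $M$, every $x\in M$, and $e\in\{0,1\}$,
\[
M\times L,(x,l_e)\models\sigma\varphi\iff M,x\models\sigma_e\varphi.
\]
Here $M\times L$ takes the value of $q$ from $L$ and the values of the other letters from $M$.
\end{lemma}
\begin{proof}
The formula $\sigma\varphi$ is equivalent to an $\La$-formula of some modal depth $d$. Let $L$ be the path $0,1,\ldots,2d+1$, whose edges belong alternately to two distinct agents, with loops for all agents. Let $q$ hold exactly at $0,\ldots,d$, and put $l_0=0$ and $l_1=2d+1$. All states within $d$ steps of $(x,l_0)$ satisfy $q$. So the truth of $\sigma\varphi$ at $(x,l_0)$ is unchanged if we make $q$ true everywhere. After this change, $\sigma p$ and $\sigma_0p$ agree in every submodel, so $\sigma\varphi$ agrees with $\sigma_0\varphi$. Now project to $M$. The argument for $l_1$ is symmetric.
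\end{proof}

We can now prove our main result. The idea is to choose $D$ so that it first appears as late as possible in the list of inspected submodels. If the premature relabeling changed anything, mixing would produce a component that first appears later still.

\begin{theorem}[Sources with announcements]\label{thm:main}
In S5 with at least two agents, exactly one of the following holds for each $\varphi\in\La_!$:
\begin{enumerate}
\item Every instance of $\varphi$ is unsatisfiable.
\item Every instance of $\varphi$ is valid.
\item Some single instance of $\varphi$ has all the lifetimes $0,1,2,\ldots$ and $\omega$, with the finite ones attained in finite models.
\end{enumerate}
\end{theorem}
\begin{proof}
The cases are clearly exclusive. Suppose that (1) and (2) fail. A \emph{witness} is a triple $(\tau,N,D)$, where $\tau$ is a substitution, $N$ is a finite connected model, and $D$ is a component of $\ext{\tau\varphi}_N$. Its \emph{rank} is the least $h$ such that $D$ is a component of $\ext{\tau\theta_h}_N$. The rank is at most $k$, and it is $0$ iff $D=N$.

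There is a witness of positive rank. Indeed, some $\sigma_0\varphi$ is true somewhere in a finite connected model $N_0$, and some $\sigma_1\varphi$ is false somewhere in a finite connected model $N_1$. After renaming, the two instances share no letters. Let $M=N_0\times N_1$, with the letters of each instance interpreted from its own factor. By Lemma~\ref{lem:mix}, some instance of $\varphi$ takes both truth values in the finite connected model $M\times L$. Any component of its truth set gives a witness of positive rank.

Choose a witness $(\tau,N,D)$ of the greatest possible rank $j\geq1$, and put $S_h=\ext{\tau\theta_h}_N$. Thus $D$ is a component of $S_k$ but not of any $S_h$ with $h<j$. Take $\lambda$ from Lemma~\ref{lem:key} and put $\psi=\lambda\tau\varphi$. Fix a finite $\kappa$, and take $M_n$, $\pi_n$, and $w$ from the same lemma.

\smallskip\noindent\emph{Claim. For $n\leq\kappa$, every component $X$ of $\pi_n^{-1}(D)$ is a component of $\ext{\psi}_{M_n}$.}

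\smallskip
Write $M=M_n$ and $\pi=\pi_n$. For each $v\in N$, take a fresh letter $\rho_v$ and make it true in $M$ exactly on $\pi^{-1}(v)$. This does not affect $\psi$. The resulting substitution $\rho$ reads $\pi$ over every subset of $N$. Put $\sigma_0=\rho\tau$ and $\sigma_1=\lambda\tau$. By Lemma~\ref{lem:basic}(1), $\sigma_0$ satisfies \eqref{eq:sim} for all $h$. By Lemmas~\ref{lem:basic}(1) and~\ref{lem:key}(3), $\sigma_1$ satisfies it for all $h<j$. Let
\[
Z_0=\ext{\sigma_0\varphi}_M,\qquad Z_1=\ext{\sigma_1\varphi}_M=\ext{\psi}_M.
\]
Lemma~\ref{lem:stages} gives $Z_0=\pi^{-1}(S_k)$. So $X$ is a component of $Z_0$, by $(\ast)$.

Apply Lemma~\ref{lem:mix} to $\sigma_0$ and $\sigma_1$ to obtain $\sigma$, $L$, $l_0$, and $l_1$. For $h<j$, consider the submodel of $M\times L$ on $\pi^{-1}(S_h)\times L$. By projection to $M\res\pi^{-1}(S_h)$, both $\sigma_0p$ and $\sigma_1p$ have the truth set $\pi^{-1}(\ext{\tau p}_{N\res S_h})\times L$ there. Hence so does $\sigma p$, whatever the value of $q$. Lemma~\ref{lem:stages}, applied to the morphism $(x,l)\mapsto\pi(x)$, now gives
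\[
\ext{\sigma\theta_h}_{M\times L}=\pi^{-1}(S_h)\times L\qquad(h\leq j).
\]
Let $E$ be the component of $\ext{\sigma\varphi}_{M\times L}$ that includes $X\times\{l_0\}$. Then $(\sigma,M\times L,E)$ is a witness, so its rank is at most $j$. Thus $E$ is a component of $\pi^{-1}(S_h)\times L$ for some $h\leq j$. Since $L$ is connected, $E=Y\times L$ for some connected $Y\supseteq X$.

For $e\in\{0,1\}$, the set $Y$ is a component of $Z_e$. It is included in $Z_e$ because $Y\times\{l_e\}\subseteq E$. If $y'\in Z_e$ is adjacent to $y\in Y$, then $(y',l_e)$ satisfies $\sigma\varphi$ and is adjacent to $(y,l_e)\in E$, so $y'\in Y$. Taking $e=0$ shows that $X=Y$. Taking $e=1$ then proves the claim.

\smallskip
By the claim and Lemma~\ref{lem:key}(1), $M_{n+1}$ is a generated submodel of $(M_n)_{|\psi}$ for each $n<\kappa$. In particular, $M_n,w\models\psi$ for $n<\kappa$. By the claim and Lemma~\ref{lem:key}(2), $w$ is adjacent to a component of $\ext{\psi}_{M_\kappa}$ that does not contain it, so $M_\kappa,w\not\models\psi$. By Lemma~\ref{lem:basic}(2), $\psi$ has lifetime exactly $\kappa$ at the finite model $M_0,w$. Since $\psi$ does not depend on $\kappa$, it has every finite lifetime. By Lemma~\ref{lem:basic}(3), it also has lifetime $\omega$.
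\end{proof}

\begin{corollary}\label{cor:main}
In S5 with at least two agents, let $\varphi\in\La_!$.
\begin{enumerate}
\item If all instances of $\varphi$ are eventually self-refuting, and in particular if all are self-refuting, then all are unsatisfiable.
\item If all instances of $\varphi$ are successful, then all are valid or all are unsatisfiable.
\end{enumerate}
\end{corollary}
\begin{proof}
A valid formula has lifetime $\omega$, and the instance in case (3) of Theorem~\ref{thm:main} has the lifetimes $1$ and $\omega$.
\end{proof}

\begin{example}\label{ex:E}
Write $E_G\chi$ for $\bigwedge_{i\in G}\Box_i\chi$, and consider $p\land E_G^m[p]\lnot p$. It says that $p$ is true and that it is mutual knowledge to depth $m$ that announcing $p$ would make $p$ false. Substituting the self-refuting formula $q\land\lnot\Box_iq$ for $p$ gives a satisfiable instance. So, however large $m$ is, some other instance can be truthfully announced forever.
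\end{example}

\section{Can a richer language restore a source?}
Theorems~\ref{thm:C} and~\ref{thm:main} treat common knowledge and announcements separately. We now show that they cannot be combined. Replacing mutual knowledge in Example~\ref{ex:E} by common knowledge gives the function
\[
f_C(\varphi):=\varphi\land C_G[\varphi]\lnot\varphi.
\]
\begin{proposition}\label{prop:sharp}
In S5 with any finite nonempty set of agents, $f_C(\psi)$ is self-refuting for every $\psi\in\La_{!C}$. Moreover, $\varphi\in\La_{!C}$ is self-refuting iff $\varphi\leftrightarrow f_C(\varphi)$ is valid.
\end{proposition}
\begin{proof}
Suppose that $M,w\models f_C(\psi)$. We may assume that $M$ is connected. Then $C_G[\psi]\lnot\psi$ holds everywhere, so $M_{|f_C(\psi)}=M_{|\psi}$. In this model $\psi$ is false at $w$, and hence so is $f_C(\psi)$. This proves the first statement, and with it the right-to-left direction of the second. Conversely, if $\varphi$ is self-refuting, then $[\varphi]\lnot\varphi$ is valid, and so is $C_G[\varphi]\lnot\varphi$.
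\end{proof}
Thus $f_C(p)$ is a source, and it has the satisfiable instance $f_C(q\land\lnot\Box_iq)$. With one agent, $C_G$ is just $\Box$, so $f_C(p)$ can be written in $\La_!$. The second agent in Corollary~\ref{cor:main}(1) is therefore needed even for self-refutation in one step.

\section{Conclusion and future directions}
We asked when the form of a sentence alone guarantees that it cannot be truthfully announced forever. For one agent and basic formulas whose announcement preserves seriality, the answer depends on introspection. The Moore function gives all such forms in KD45 and S5. It must be replaced by $g$ in KD4, S4, S4.2, and S4.3, and there is no satisfiable such form in KD or KT. In S5 with at least two agents, no schema with a satisfiable instance gives this guarantee, whether it uses common knowledge or announcement operators. Using both restores a source.

Several questions remain. First, Proposition~\ref{prop:sharp} generates the formulas that refute themselves in one step, but we do not know whether finitely many sources in $\La_{!C}$ generate all eventually self-refuting basic formulas of multi-agent S5. Second, the proof of Theorem~\ref{thm:main} relies on symmetry through its use of components, and we have not treated multi-agent KD45. Finally, one may ask for which other extensions of S4 the sources are the fixed points of a single function.

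\end{document}
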